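# Sharp step bounds and prescribed convergence for the generalized centro-symmetric solution of $AXB=C$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study, in exact arithmetic, the iteration of Liang, You and Dai for $AXB=C$ subject to $PXP=X$. Here $P$ is symmetric orthogonal of order $n$, with eigenspaces of dimensions $r\ge s$. We determine the worst-case number of steps for all matrix sizes. Our main result is that, for $s\ge1$, any positive residual norms and any strictly decreasing positive error norms can be prescribed together for a run of up to $rs$ steps, if the condition number is unrestricted. This is false for $2rs+2n$ steps, and without the constraint the exact limit is $2n-1$. The proof solves an inverse eigenvalue problem for a sum of two Kronecker products. We also show that, for each prescribed condition number, the Chebyshev error bound can be attained exactly at any given step $k\le(s/1100)^2$.

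**Keywords** Generalized centro-symmetric solution · Finite termination · Prescribed convergence · Inverse eigenvalue problem · Kronecker product

## 1 Introduction

Throughout, $R^{m\times n}$ is the space of real $m\times n$ matrices, with inner product $\langle A,B\rangle=tr(B^TA)$ and norm $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$, the column space of $A$ is $R(A)$, and $x_+=\max(x,0)$. We write $\Pi_k$ for the set of real polynomials $f$ of degree at most $k$ with $f(0)=1$, and $T_k$ for the Chebyshev polynomial of degree $k$.

Fix $P=P^T=P^{-1}\in R^{n\times n}$. The generalized centro-symmetric matrices form the space $CSR_P^{n\times n}=\{X:PXP=X\}$. Let $r$ and $s$ be the multiplicities of the eigenvalues $1$ and $-1$ of $P$. Since $P$ and $-P$ define the same space, we assume $r\ge s$. The exchange matrix $P=J$ gives the centro-symmetric matrices, with $s=\lfloor n/2\rfloor$. When $s=0$ there is no constraint.

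For $A\in R^{m\times n}$, $B\in R^{n\times p}$ and $C\in R^{m\times p}$, consider
$$\mathcal AX:=AXB=C,\qquad X\in CSR_P^{n\times n}.\tag{1}$$
The adjoint operator is $\mathcal A^*R=\frac12(A^TRB^T+PA^TRB^TP)$. Let $\Lambda(A,B)$ be the set of positive eigenvalues of $\mathcal A\mathcal A^*$. The condition number of $\mathcal A$ is $\kappa=(\max\Lambda(A,B)/\min\Lambda(A,B))^{1/2}$.

Liang, You and Dai [1] solve (1) by the following iteration, which is Craig's method [2] applied to $\mathcal A$.

**Algorithm 1.1** Choose $X_1\in CSR_P^{n\times n}$, and put $R_1=C-\mathcal AX_1$, $Q_1=\mathcal A^*R_1$. As long as $Q_k\ne0$, perform step $k$:
$$X_{k+1}=X_k+\frac{\|R_k\|^2}{\|Q_k\|^2}Q_k,\quad R_{k+1}=C-\mathcal AX_{k+1},\quad Q_{k+1}=\mathcal A^*R_{k+1}+\frac{\|R_{k+1}\|^2}{\|R_k\|^2}Q_k.$$

*Remark 1* All arithmetic is exact. We take $X_1=0$, since another choice amounts to changing $C$. We use the following standard facts [1, Lemma 2.2, Theorems 2.1 and 2.2]. The $R_k$ are mutually orthogonal, and so are the $Q_k$. If (1) is consistent, the iteration ends at the least-norm solution $X^*$.

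**Definition 1.1** A *history* of length $\ell$ consists of positive numbers $\rho_1,\dots,\rho_\ell$ and numbers $\varepsilon_1>\dots>\varepsilon_\ell>0$. It is *realized* by a consistent equation (1) if Algorithm 1.1 takes exactly $\ell$ steps and $\|R_k\|=\rho_k$, $\|X^*-X_k\|=\varepsilon_k$ for $1\le k\le\ell$.

Three problems measure how far the convergence theory of this algorithm can be improved.

**Problem I** Given $m$, $p$ and $P$, find the largest possible number of steps.

**Problem II** Given $P$, estimate the largest number $u(P)$ such that every history of length at most $u(P)$ is realized by some equation (1), of any sizes $m,p$.

**Problem III** Given $P$ and $\kappa>1$, find for how large $k$ equality can hold, with $X^*\neq0$, in the classical bound
$$\|X^*-X_{k+1}\|\le\frac{\|X^*\|}{T_k(\xi)},\qquad \xi=\frac{\kappa^2+1}{\kappa^2-1}.\tag{2}$$

In [1], which builds on the method of Peng, Hu and Zhang [3] for symmetric solutions, the number of steps is bounded by $\min(mp,n^2)$. Lungová and Plešinger [4] bound the number of conjugate gradient steps for the Lyapunov equation by counting distinct eigenvalues.

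Much more is known for unstructured linear systems. Hestenes and Stiefel [5] showed that conjugate gradient residual norms can be prescribed. Greenbaum, Pták and Strakoš [6] treated GMRES. Meurant [7] prescribed conjugate gradient residual and error norms together, and this is the closest predecessor of Problem II. Sharpness of the Chebyshev bound is due to Meinardus [8] and Greenbaum [9]. Dereziński, Epperly and Meyer [10] proved lower bounds of the corresponding order for all matrix–vector algorithms.

These constructions choose the coefficient matrix freely. Placing them in (1) by taking $B$ to be one column gives runs of at most $n$ steps. For longer runs the Kronecker structure is a real obstacle: without the constraint, $\Lambda(A,B)$ consists of products formed from two lists of at most $n$ numbers. We show that the constraint changes this, so that $rs$ arbitrary eigenvalues can be prescribed. For $P=J$ this is $\lfloor n^2/4\rfloor$ eigenvalues. We know of no earlier result of this kind beyond linear length.

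Section 2 solves Problem I. Section 3 proves $rs\le u(P)\le2rs+2n-1$, and $u(I_n)=2n-1$. Section 4 attains (2) for any given $k\le(s/1100)^2$. Section 5 gives examples.

## 2 The solution of Problem I

Choose an orthogonal matrix $Z=(Z_1,Z_2)$ with $Z^TPZ=diag(I_r,-I_s)$. For $e=1,2$ put
$$A_e=AZ_e,\quad B_e=Z_e^TB,\quad M_e=A_eA_e^T,\quad N_e=B_e^TB_e.$$
The elements of $CSR_P^{n\times n}$ are the matrices $X=Z_1Y_1Z_1^T+Z_2Y_2Z_2^T$, and
$$\mathcal AX=A_1Y_1B_1+A_2Y_2B_2,\qquad\|X\|^2=\|Y_1\|^2+\|Y_2\|^2.\tag{3}$$

**Lemma 2.1** *We have $\mathcal A\mathcal A^*R=M_1RN_1+M_2RN_2$. Any positive semidefinite $M_e\in R^{m\times m}$ and $N_e\in R^{p\times p}$, of rank at most $r$ for $e=1$ and at most $s$ for $e=2$, arise from some $A,B$. If $N_1=diag(x_j)$ and $N_2=diag(y_j)$, the eigenvalues of $\mathcal A\mathcal A^*$ are those of the matrices $x_jM_1+y_jM_2$.*

*Proof* By (3), $\mathcal A^*R$ has coordinates $Y_e=A_e^TRB_e^T$, which gives the formula. For the second assertion, factor $M_e$ and $N_e$, adding zero columns or rows where needed. In the diagonal case, $\mathcal A\mathcal A^*$ multiplies column $j$ of $R$ by $x_jM_1+y_jM_2$. □

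**Lemma 2.2** *Let (1) be consistent. For $\lambda_i\in\Lambda(A,B)$, let $w_i$ be the squared norm of the component of $X^*$ in the corresponding eigenspace of $\mathcal A^*\mathcal A$. Then $X_{k+1}$ is the nearest point to $X^*$ in*
$$\mathcal K_k=span\{(\mathcal A^*\mathcal A)^j\mathcal A^*C:0\le j<k\},$$
*and*
$$\|X^*-X_{k+1}\|^2=E_k(w):=\min_{f\in\Pi_k}\sum_iw_if(\lambda_i)^2.\tag{4}$$
*Every choice of weights $w_i\ge0$ occurs for some $C$.*

*Proof* The nonzero orthogonal matrices $Q_1,\dots,Q_k$ lie in $\mathcal K_k$, so they span it. The iterate $X_{k+1}$ lies in this space. The error $X^*-X_{k+1}$ is a combination of later directions, and hence is orthogonal to it. Since $\mathcal A^*C=\mathcal A^*\mathcal AX^*$, we obtain (4). To get given weights, choose $X^*$ in the range of $\mathcal A^*$ with these weights and put $C=\mathcal AX^*$. □

**Lemma 2.3** *Let $\Omega\subset R^d$ be a closed cube with centre $z$ and positive side length. If continuous maps $\Phi_\tau:\Omega\to R^d$ converge uniformly to the identity as $\tau\to\infty$, then $z\in\Phi_\tau(\Omega)$ for all large $\tau$.*

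*Proof* For large $\tau$, the map $x\mapsto z+x-\Phi_\tau(x)$ sends $\Omega$ into itself. Apply Brouwer's fixed point theorem. □

**Theorem 2.1** *Put $a_1=\min(m,r)$, $a_2=\min(m,s)$, $b_1=\min(p,r)$, $b_2=\min(p,s)$, and*
$$\nu=a_1b_1+a_2b_2-(a_1+a_2-m)_+(b_1+b_2-p)_+.$$

(a) *Algorithm 1.1 takes at most $\nu$ steps, whether or not (1) is consistent.*

(b) *For any $\varepsilon_1>\dots>\varepsilon_\nu>0$, there is a consistent equation (1) of these sizes on which it takes exactly $\nu$ steps, with $\|X^*-X_k\|=\varepsilon_k$ for $1\le k\le\nu$.*

*Proof* (a) The $Q_k$ are orthogonal and lie in the range of $\mathcal A^*$, so it suffices to show that $rank\,\mathcal A\le\nu$. Choose subspaces $U_e\supset R(A_e)$ and $V_e\supset R(B_e^T)$ of dimensions $a_e$ and $b_e$. By (3), the range of $\mathcal A$ lies in $U_1\otimes V_1+U_2\otimes V_2$. The two summands intersect in $(U_1\cap U_2)\otimes(V_1\cap V_2)$, which has dimension at least $(a_1+a_2-m)_+(b_1+b_2-p)_+$.

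(b) Choose sets $\mathcal I_e\subset\{1,\dots,m\}$ of sizes $a_e$ with the smallest possible intersection. Choose $\mathcal J_e\subset\{1,\dots,p\}$ of sizes $b_e$ in the same way. Let $M_e$ and $N_e$ be diagonal, with entries $\tau^{\alpha_{ei}}$ for $i\in\mathcal I_e$ and $\tau^{\beta_{ej}}$ for $j\in\mathcal J_e$, and zeros elsewhere. Fix the exponents so that all sums $\alpha_{ei}+\beta_{ej}$ are different.

The positive eigenvalues of $\mathcal A\mathcal A^*$ are indexed by the $\nu$ elements of $(\mathcal I_1\times\mathcal J_1)\cup(\mathcal I_2\times\mathcal J_2)$, and their leading powers of $\tau$ are different. Number them so that $\lambda_{i+1}/\lambda_i\to0$ as $\tau\to\infty$.

Put $z_i=\varepsilon_i^2-\varepsilon_{i+1}^2$, with $\varepsilon_{\nu+1}=0$. Take a cube $\Omega$ with centre $z$ inside the open positive orthant. We claim that
$$E_k(w)\to\sum_{i>k}w_i\quad\text{uniformly on }\Omega.\tag{5}$$
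The polynomial $\prod_{j\le k}(1-\lambda/\lambda_j)$ shows that $E_k(w)\le\sum_{i>k}w_i$. Hence the values $f(\lambda_j)$ of a minimizer $f$ are bounded uniformly in $w$ and $\tau$. For $i>k$, interpolation at $0,\lambda_1,\dots,\lambda_k$ gives
$$f(\lambda_i)=\prod_{j\le k}\Big(1-\frac{\lambda_i}{\lambda_j}\Big)+\sum_{j\le k}f(\lambda_j)\frac{\lambda_i}{\lambda_j}\prod_{l\le k,\ l\ne j}\frac{\lambda_i-\lambda_l}{\lambda_j-\lambda_l}.$$
The factors in the last product stay bounded, so $f(\lambda_i)\to1$ uniformly. This proves (5).

Each $E_k$ is concave, and therefore continuous on the open orthant. Apply Lemma 2.3 to $\Phi_\tau(w)=(E_{i-1}(w)-E_i(w))_{i=1}^\nu$. Since $E_\nu=0$, we obtain weights with $E_{k-1}(w)=\varepsilon_k^2$ for all $k$. Lemma 2.2 supplies $C$. □

In particular, for $m,p\ge n$ the bound $n^2$ of [1] improves to $r^2+s^2$ and no further. The error can stay arbitrarily close to its initial value until the last of these steps.

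## 3 Two-sided bounds for Problem II

We first turn Problem II into an eigenvalue problem, using the known connection between Craig's method and bidiagonalization [11]. Given a history of length $\ell$, put $\varepsilon_{\ell+1}=0$ and
$$\gamma_k=\rho_k^2(\varepsilon_k^2-\varepsilon_{k+1}^2)^{-1/2}.$$
Let $F\in R^{\ell\times\ell}$ be lower bidiagonal with
$$F_{kk}=\gamma_k/\rho_k,\qquad F_{k+1,k}=-\gamma_k\rho_{k+1}/\rho_k^2.\tag{6}$$
The matrix $FF^T$ is positive definite and unreduced tridiagonal, so it has $\ell$ distinct positive eigenvalues. We call them the *nodes* of the history.

**Lemma 3.1** *Given $A$ and $B$, a history is realized for some $C$ if and only if its nodes belong to $\Lambda(A,B)$. Every set of $\ell$ positive numbers is the set of nodes of a history.*

*Proof* For a consistent equation, orthogonality of the directions gives
$$\|X^*-X_k\|^2-\|X^*-X_{k+1}\|^2=\|R_k\|^4/\|Q_k\|^2.\tag{7}$$
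Suppose that the history is realized. Then $\|Q_k\|=\gamma_k$. The recurrences show that the orthonormal systems $U_k=Q_k/\gamma_k$ and $V_k=R_k/\rho_k$ satisfy
$$\mathcal AU_k=F_{kk}V_k+F_{k+1,k}V_{k+1},\qquad\mathcal A^*V_k=F_{kk}U_k+F_{k,k-1}U_{k-1},\tag{8}$$
where terms with an index $0$ or $\ell+1$ are omitted. Thus $FF^T$ represents $\mathcal A\mathcal A^*$ on an invariant subspace.

Conversely, suppose that the nodes belong to $\Lambda(A,B)$. Map each pair of singular vectors of $F$ to a pair of singular vectors of $\mathcal A$ with the same singular value. The singular values are distinct, so this defines two linear isometries on $R^\ell$. The images $U_k,V_k$ of the coordinate vectors satisfy (8). For $C=\rho_1V_1$, induction gives $R_k=\rho_kV_k$, $Q_k=\gamma_kU_k$ and $R_{\ell+1}=0$. The errors are then correct by (7).

Finally, any set of $\ell$ positive numbers is the spectrum of a symmetric tridiagonal matrix with negative off-diagonal entries. To see this, apply the Lanczos process to the corresponding diagonal matrix and the all-ones vector, and adjust signs. The Cholesky factor $F$ has positive diagonal and negative subdiagonal. It has the form (6) with $\rho_1=1$, $\rho_{k+1}=-\rho_kF_{k+1,k}/F_{kk}$, $\gamma_k=\rho_kF_{kk}$ and $\varepsilon_k^2=\sum_{j\ge k}\rho_j^4/\gamma_j^2$. □

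The next lemma is Löwner's formula for a rank-one modification; see [12].

**Lemma 3.2** *Let $S\in R^{r\times r}$ be symmetric, with eigenvalues $d_i$ and orthonormal eigenvectors $y_i$. Suppose that $d_1<d_1'<d_2<\dots<d_r<d_r'$. Put*
$$v=\sum_ic_iy_i,\qquad c_i=\left(-\frac{\prod_k(d_i-d_k')}{\prod_{k\ne i}(d_i-d_k)}\right)^{1/2}.$$
*Then $S+vv^T$ has the eigenvalues $d_k'$, with eigenvectors $(d_k'I-S)^{-1}v$.*

*Proof* Interlacing makes each radicand positive. The monic polynomials $\det(xI-S-vv^T)$ and $\prod_k(x-d_k')$ agree at all $r$ points $d_i$, so they coincide. Hence $v^T(d_k'I-S)^{-1}v=1$, which gives the eigenvectors. □

We now compress a chain of such modifications into one pencil $M_1+tM_2$. Graded pencils and their interlacing patterns also underlie Speyer's treatment of Horn's problem [13], where orders of magnitude of eigenvalues are studied. Here we need exact values.

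**Theorem 3.1** *Let $s\ge1$. For every set $\Gamma$ of at most $rs$ positive numbers, there are $A\in R^{n\times n}$ and $B\in R^{n\times s}$ with $\Gamma\subset\Lambda(A,B)$.*

*Proof* Enlarge $\Gamma$ to $rs$ elements. Write them in increasing order, row by row, in an $r\times s$ array $z=(z_{ij})$. Let $\Omega$ be a cube with centre $z$, so small that each $\mu\in\Omega$ has positive entries in the same strict order. Consecutive columns of $\mu$ then interlace:
$$\mu_{1,j-1}<\mu_{1j}<\mu_{2,j-1}<\dots<\mu_{r,j-1}<\mu_{rj}.$$

Put $S_1=diag(\mu_{11},\dots,\mu_{r1})$ and $v_1=0$. Repeated use of Lemma 3.2 gives vectors $v_2,\dots,v_s$ such that $S_j=S_{j-1}+v_jv_j^T$ has the eigenvalues $\mu_{1j},\dots,\mu_{rj}$. We start from the coordinate vectors and use the normalized eigenvectors of that lemma at each stage. Then every $v_j$ depends continuously on $\mu$.

Define
$$G_j=(S_1^{1/2},v_1,\dots,v_j)^T\in R^{(r+j)\times r}.$$
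We have $G_j^TG_j=S_j$. Therefore $G_jG_j^T$ has $j$ zero eigenvalues, followed by $\mu_{1j},\dots,\mu_{rj}$. For $\tau>1$ take
$$M_1=G_sG_s^T,\qquad M_2=diag(0_r,\tau,\tau^3,\dots,\tau^{2s-1}),$$
$$N_1=I_s,\qquad N_2=diag(\tau^{-2},\tau^{-4},\dots,\tau^{-2s}).$$
The rank conditions of Lemma 2.1 hold. The eigenvalues of $\mathcal A\mathcal A^*$ are those of $K_j=M_1+\tau^{-2j}M_2$, $1\le j\le s$.

The first $r+j$ diagonal entries of $\tau^{-2j}M_2$ are at most $\tau^{-1}$, and the others are at least $\tau$. Partitioning after row $r+j$ gives
$$K_j=\begin{pmatrix}H&Y\\Y^T&D\end{pmatrix},\qquad\|H-G_jG_j^T\|_2\le\tau^{-1},\quad D\succeq\tau I,$$
where $Y$ is bounded uniformly in $\mu$ and $\tau$. For $j=s$ only the block $H$ is present.

Number eigenvalues increasingly. Cauchy interlacing gives $\lambda_i(K_j)\le\lambda_i(H)$ for $i\le r+j$. In the other direction,
$$K_j\succeq diag\big(H-\tau^{-1/2}I,\ D-\tau^{1/2}Y^TY\big).$$
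The first block is bounded, and the least eigenvalue of the second tends uniformly to infinity. Hence $\lambda_i(K_j)\ge\lambda_i(H)-\tau^{-1/2}$ for $i\le r+j$ and large $\tau$.

It follows that the continuous maps
$$\Phi_\tau(\mu)=\big(\lambda_{j+i}(K_j)\big)_{1\le i\le r,\ 1\le j\le s}$$
converge uniformly to the identity on $\Omega$. By Lemma 2.3, $\Phi_\tau(\mu)=z$ for some finite $\tau$ and some $\mu\in\Omega$. The corresponding $A$ and $B$ have the required property. □

**Theorem 3.2** *If $s\ge1$, then*
$$rs\le u(P)\le\min(r^2+s^2,\ 2rs+2n-1).$$
*If $s=0$, then $u(P)=2n-1$. In both cases, for each $\ell\ge2rs+2n$ there is a nonempty open set of histories of length $\ell$ none of which is realized.*

*Proof* Lemma 3.1 and Theorem 3.1 give $u(P)\ge rs$. For $s=0$ and positive $z_1,\dots,z_{2n-1}$, take
$$M_1=diag(z_1,\dots,z_n),\qquad N_1=diag(1,z_{n+1}/z_1,\dots,z_{2n-1}/z_1).$$
Every $z_i$ then lies in $\Lambda(A,B)$, so $u(P)\ge2n-1$. The bound $r^2+s^2$ follows from Theorem 2.1.

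It remains to prove the last assertion, which implies the other upper bounds. In the coordinates (3), the operator $\mathcal A^*\mathcal A$ is
$$(Y_1,Y_2)\mapsto\Big(\sum_{f=1}^2(A_e^TA_f)\,Y_f\,(B_fB_e^T)\Big)_{e=1,2}.$$
Multiplying each $A_e$ on the right and each $B_e$ on the left by orthogonal matrices leaves $M_e$ and $N_e$ unchanged. So we may assume that $A_e^TA_e$ and $B_eB_e^T$ are diagonal. Together with $A_1^TA_2$ and $B_1B_2^T$, they involve $2(n+rs)$ numbers. For $A\ne0$, the scaling $(A,B)\mapsto(cA,B/c)$ lets us assume $\|A\|=1$, which eliminates one diagonal entry.

Thus, whatever $m$ and $p$ are, $\Lambda(A,B)$ lies in the spectrum of $K(y)$ for some $y\in R^d$. Here $d=2rs+2n-1$, and $K$ is one fixed matrix with polynomial entries. The real algebraic set
$$\{(y,z)\in R^d\times R^\ell:\det(z_iI-K(y))=0\text{ for all }i\}$$
has finite fibres over $R^d$, so its dimension is at most $d$. Its projection to $R^\ell$ is semialgebraic of dimension at most $d$, and is therefore nowhere dense if $\ell>d$ [14, Section 2.8].

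Choose $0<z_1<\dots<z_\ell$ outside the closure of this projection. By Lemma 3.1 there is a history with these nodes, and it is not realized. Nodes depend continuously on the history, so no nearby history is realized either. □

*Remark 2* The isometries in Lemma 3.1 exist for any nonsingular $F$ whose squared singular values are distinct and lie in $\Lambda(A,B)$. Hence, for $s\ge1$, every nonsingular system $Fx=g$ of order at most $rs$ with distinct singular values embeds isometrically in an equation (1). Any method that starts from the right-hand side and uses only the operator, its adjoint, linear combinations and inner products behaves identically on the two. This includes CGLS and LSQR.

## 4 Extremal equations for Problem III

Theorem 3.1 creates additional eigenvalues that may be very small or very large. For Problem III the whole of $\Lambda(A,B)$ must stay in a given interval, so we use another construction. We begin with $3q-1$ straight lines having $q^2$ selected crossings, and open each crossing just enough to produce one prescribed eigenvalue.

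Below, a *pencil* is a family $S(t)=(1-t)S(0)+tS(1)$, $0\le t\le1$, of real symmetric matrices.

**Lemma 4.1** *Let $q\ge256$ be an integer, $h>0$ and $L=q^2h$. Let the points of $\Gamma\subset[a,a+L)$ be at least $h$ apart. Then there is a pencil of order $3q-1$, with all eigenvalues in $[a-2L,a+3L]$, such that each point of $\Gamma$ is an eigenvalue of $S(j/q)$ for some integer $0\le j<q$.*

*Proof* After an affine change, $a=h=1$. Each $x\in\Gamma$ has a unique expression
$$x=qi+j+\theta,\qquad i,j\in\{0,\dots,q-1\},\quad1\le\theta<2.$$
Different points have different pairs $(i,j)$. Define
$$S(t)=\begin{pmatrix}diag(qi+qt)_{0\le i<q}&W\\W^T&diag(ql+(q^2+q)t)_{|l|<q}\end{pmatrix}.$$
For each $x\in\Gamma$, the entry $W_{i,i-j}$ is a variable $w_x\in[0,3]$. All other entries of $W$ vanish. The diagonal of $S(t)$ lies in $[-q^2,2q^2]$, and $\|W\|_2\le\|W\|\le3q$. So the spectral inclusion holds for every choice of $w$.

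Fix $x$, with its $i,j,\theta$. The diagonal entries of $S(j/q)-xI$ are $q(i'-i)-\theta$ in the first block and $q(l-i+j)-\theta$ in the second. Move the two indices $i'=i$ and $l=i-j$ to the front. The matrix becomes
$$\begin{pmatrix}H&Y^T\\Y&\Delta+W'\end{pmatrix},\qquad H=\begin{pmatrix}-\theta&w_x\\w_x&-\theta\end{pmatrix},$$
where $\Delta$ is diagonal and $W'$ contains the remaining entries of $W$ and $W^T$.

Within either original block, the entries of $\Delta$ are $qc-\theta$ for distinct integers $c$ with $0<|c|<2q$. Since $|qc-\theta|\ge(q-2)|c|$, the sum of their reciprocal absolute values over that block is at most
$$\sigma=\frac{2(1+\ln2q)}{q-2}\le\frac1{12}.$$
The matrix $W'$ only couples the two blocks. Estimating its scaled off-diagonal block in the Frobenius norm gives
$$\big\||\Delta|^{-1/2}W'|\Delta|^{-1/2}\big\|_2\le3\sigma.$$
The two columns of $Y$ are supported in different blocks, so $\||\Delta|^{-1/2}Y\|_2^2\le9\sigma$. Consequently $\Delta+W'$ is invertible, and
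$$\|Y^T(\Delta+W')^{-1}Y\|_2\le\frac{9\sigma}{1-3\sigma}\le1.$$

Let $g_x(w)$ be the larger eigenvalue of the Schur complement $H-Y^T(\Delta+W')^{-1}Y$. It is continuous in $w$, and it differs from $w_x-\theta$ by at most $1$. Therefore
$$w_x-g_x(w)\in[\theta-1,\theta+1]\subset[0,3].$$
By Brouwer's theorem, $w\mapsto w-g(w)$ has a fixed point in $[0,3]^\Gamma$. At this point all the Schur complements are singular, and hence so are the matrices $S(j/q)-xI$. □

**Theorem 4.1** *Let $0<\alpha<\beta$, and let $k\ge1$ be an integer with $s\ge1100\sqrt k$. Let $\Gamma$ be a nonempty set of numbers $\alpha+(\beta-\alpha)\sin^2\varphi$ whose angles $\varphi\in[0,\pi/2]$ are at least $\pi/(2k)$ apart. Then there are $A,B$, with $m,p\le s$, such that*
$$\Gamma\subset\Lambda(A,B)\subset[\alpha,\beta].$$

*Proof* Map $[\alpha,\beta]$ affinely onto $[0,2k^2]$, so that the points become $x=2k^2\sin^2\varphi$. First consider those with $\varphi\le\pi/4$, that is, $x\le k^2$. Two such points $x<x'$ satisfy
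$$x'-x=2k^2\sin(\varphi'-\varphi)\sin(\varphi'+\varphi)\ge2k\sin2\varphi\ge2\sqrt x.\tag{9}$$

On this range $\sqrt x\ge4k\varphi/\pi$. So $x<16^9$ implies $\varphi<2^{17}\pi/(2k)$. The number of such points is at most $\min(k,2^{17})\le363\sqrt k$. Give each of them a constant pencil of order one.

For each integer $b\ge9$ with $16^b\le k^2$, divide $[16^b,16^{b+1})$ into $60$ half-open intervals of length $L=16^b/4$. By (9), Lemma 4.1 applies to our points in each interval, with $q=2^{b-1}$ and $h=4^b$. An interval containing one of these points has left end $a\in[16^b,k^2]$, so $[a-2L,a+3L]\subset[0,2k^2]$. Since $2^b\le\sqrt k$, the resulting pencils have total order at most
$$\sum_b90\cdot2^b\le180\sqrt k.$$

Treat the points with $\varphi>\pi/4$ in the same way, using the reflection $x\mapsto2k^2-x$. Take the direct sum of all the pencils and undo the affine change. This gives a pencil $S(t)$ of order $m\le1086\sqrt k\le s$, with all eigenvalues in $[\alpha,\beta]$.

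Let $p\le\sqrt k$ be the largest $q$ used, or $p=1$ if none was used. Every $q$ divides $p$, so each point of $\Gamma$ is an eigenvalue of some $S(j/p)$ with $0\le j<p$. Apply Lemma 2.1 to
$$M_1=S(0),\quad M_2=S(1),\quad N_1=diag(1-j/p)_{0\le j<p},\quad N_2=I_p-N_1.\qquad\Box$$

**Theorem 4.2** *Let $\kappa>1$ and $k\ge1$.*

(a) *If $k\le(s/1100)^2$, there is a consistent equation (1), with condition number exactly $\kappa$ and $X^*\ne0$, for which (2) is an equality. No element of $\mathcal K_k$ has a smaller error.*

(b) *If $s=0$ and $\kappa$ is transcendental, equality in (2) with $X^*\ne0$ requires $k\le2n-2$.*

*Proof* Put
$$z_i=\tfrac12(\kappa^2-1)\big(\xi-\cos(i\pi/k)\big),\quad0\le i\le k,\qquad\psi(\lambda)=T_k\Big(\xi-\frac{2\lambda}{\kappa^2-1}\Big).$$
On $[1,\kappa^2]$ we have $|\psi|\le1$, with equality exactly at the $z_i$. Moreover $\psi(z_i)=(-1)^i$.

(a) Apply Theorem 4.1 with $\alpha=1$, $\beta=\kappa^2$ and the angles $i\pi/(2k)$. It gives $\{z_0,\dots,z_k\}\subset\Lambda(A,B)\subset[1,\kappa^2]$. Both endpoints occur, so the condition number is $\kappa$.

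We now use the classical weights [8, 9]. Let $c_i=\prod_{j\ne i}z_j/(z_j-z_i)$, so that $f(0)=\sum c_if(z_i)$ whenever $\deg f\le k$. The sign of $c_i$ is $(-1)^i$, and hence $\sum|c_i|=\psi(0)=T_k(\xi)$. Give $z_i$ the weight $w_i=|c_i|/T_k(\xi)$, and give all other eigenvalues weight zero. Then $\|X^*\|=1$, and every $f\in\Pi_k$ satisfies
$$1\le T_k(\xi)\sum w_i|f(z_i)|\le T_k(\xi)\Big(\sum w_if(z_i)^2\Big)^{1/2}.$$
Equality holds for $f=\psi/\psi(0)$. Lemma 2.2 gives both assertions.

(b) Scale the equation so that $\min\Lambda(A,B)=1$. Inserting $\psi/\psi(0)$ in (4) shows that equality in (2) forces all the weight onto the points $z_i$. The error is nonzero, so at least $k+1$ weights are positive. Thus every $z_i$ belongs to $\Lambda(A,B)$.

Since $s=0$, each $z_i$ is the product of a positive eigenvalue of $M_1$ and one of $N_1$. Choose one such representation for each $i$, and view it as an edge of a bipartite graph on at most $2n$ vertices. If $k+1\ge2n$, the graph has a cycle. The products over its two sets of alternate edges are equal, so
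$$\prod_{i\in\mathcal I}\big(\xi-\cos(i\pi/k)\big)=\prod_{i\in\mathcal I'}\big(\xi-\cos(i\pi/k)\big)$$
for disjoint nonempty sets $\mathcal I,\mathcal I'$ of equal size. This is a nontrivial polynomial equation for $\xi$ with algebraic coefficients. It contradicts the transcendence of $\kappa$. □

Part (b) concerns exact equality only. It does not assert that unconstrained equations converge appreciably faster.

## 5 Several examples

*Example 1* The first example of [1] has $m=n=6$, $p=5$ and eigenspaces of dimensions $4$ and $2$. The bound of [1] is $30$ steps, while Theorem 2.1 gives $\nu=20$. The solution reported there is $X_{31}$, so the floating-point run is at least ten steps longer than the exact one.

*Example 2* The effect of the constraint is already visible for $n=4$. Take $P=diag(1,1,1,-1)$ and
$$A=\begin{pmatrix}0&0&0&\sqrt{1870/273}\\\sqrt3&0&0&\sqrt{28/15}\\0&\sqrt7&0&\sqrt{50/21}\\0&0&\sqrt{13}&\sqrt{176/195}\end{pmatrix},\qquad B=\begin{pmatrix}1&0&0\\0&1&0\\0&0&\sqrt{19/3}\\1&0&0\end{pmatrix}.$$
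The three matrices in Lemma 2.1 are $M_1+M_2$, $M_1$ and $\frac{19}3M_1$, where $M_1=diag(0,3,7,13)$. By Lemma 3.2, the first has the eigenvalues $2,5,11,17$. Hence $\Lambda(A,B)$ contains the first eight primes, and every history with these nodes is realized.

None of these histories is realized with $P=I_4$. Otherwise the cycle argument of Theorem 4.2(b) would equate two products of different primes.

*Example 3* Let $P=J$ and $m=n=p=100$. The worst-case number of steps is $5000$, against the bound $10000$ of [1]. Every history of length at most $2500$ is realized, after padding $B$ in Theorem 3.1 with zero columns. Without the constraint, some histories of length $200$ are impossible.

## 6 Conclusions

In exact arithmetic, the termination bound of [1] can be lowered to the number $\nu$ of Theorem 2.1 and no further. For $s\ge1$, the structure of (1) places no restriction on the joint residual and error norms of runs with up to $rs$ steps, and this length is optimal in order. In particular,
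$$\lfloor n^2/4\rfloor\le u(J)\le\lceil n^2/2\rceil,\qquad\text{whereas}\qquad u(I_n)=2n-1.$$
At any step $k\le(s/1100)^2$, no error bound in terms of $P$, $k$ and $\kappa$ can improve on (2), for any method whose iterate lies in $\mathcal K_k$.

We have not determined the leading constant of $u(P)$, and we have not tried to optimize the constant $1100$. It also remains open whether the separation hypothesis of Theorem 4.1 can be dropped, for sets of at most $k+1$ points and a suitable constant.
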